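# Bounded absolutely integrable Mercer kernels do not cover all the bounded stable RKHSs: sharp smoothness thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reproducing kernel Hilbert space (RKHS) on the positive real line is stable if all its elements are absolutely integrable impulse responses. Bisiacco and Pillonetto showed that the Mercer kernel of such a space need not be absolutely integrable. Their space is, however, contained in an RKHS whose kernel is bounded and absolutely integrable. This note builds bounded stable kernels with no such envelope and determines exactly how regular they can be. Every bounded stable kernel whose feature map has modulus of continuity $\omega$ admits a bounded, absolutely integrable Mercer envelope if and only if $\omega(h)=O(h\sqrt{\log(e/h)})$. We also find the exact trade-off between smoothness and integrability. For $\alpha>0$, $0\le\beta\le\alpha$ and $1\le p<\infty$, every stable RKHS of uniformly $\alpha$-smooth functions lies in a stable RKHS of uniformly $\beta$-smooth functions with kernel in $\mathcal L_p$ if and only if $p\ge(4\beta+2)/(\alpha+2\beta+1)$.

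## 1. Introduction

Kernel-based system identification searches for an unknown impulse response in an RKHS [17]. The kernel usually encodes two properties, smoothness and BIBO stability. In continuous time one takes a Mercer kernel, i.e. a continuous, symmetric and positive semidefinite function $K$ on $\mathbb R_+^2$. The kernel and its space $\mathcal H_K$ are called stable if $\mathcal H_K\subset\mathcal L_1$. This happens exactly when the kernel operator maps $\mathcal L_\infty$ into $\mathcal L_1$ [8, 9]. In practice one checks the simpler sufficient condition

$$\|K\|_1:=\int_{\mathbb R_+^2}|K(t,s)|\,dt\,ds<+\infty. \tag{1}$$

Bisiacco and Pillonetto proved that (1) is not necessary, first in discrete time [5] and then for Mercer kernels [7]. Further inclusions among kernel classes appear in [6, 12, 16], and [10] describes the smoothness encoded by common stable kernels.

These counterexamples leave room for a more flexible use of (1). Call a Mercer kernel $K'$ an *envelope* of $K$ if $\mathcal H_K\subset\mathcal H_{K'}$. An absolutely integrable envelope still certifies that $K$ is stable. In discrete time, a factorization theorem going back to Grothendieck and Maurey [14] always gives an envelope that is diagonal and summable, hence bounded. As a consequence, the counterexample of [7] also has a bounded and absolutely integrable envelope (see Section 3.1). So we ask: *can the stability of a bounded, smooth kernel always be certified by an absolutely integrable envelope which is still bounded, or still smooth?*

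The answer is negative, and we find the exact thresholds. A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(0^+)=0$ and $\omega(h)/h$ nonincreasing. We say that $K$ *has modulus* $\omega$ if it is bounded and, for some $C$,

$$\sqrt{K(t,t)+K(s,s)-2K(t,s)}\le C\,\omega(|t-s|),\qquad 0<|t-s|\le1 .$$

**Theorem 1.** *Let $\omega$ be a modulus. Every stable Mercer kernel with modulus $\omega$ has a bounded and absolutely integrable envelope if and only if*

$$\omega(h)=O\big(h\sqrt{\log(e/h)}\big)\quad\text{as } h\to0. \tag{2}$$

*If (2) fails, there is an infinitely differentiable stable kernel with modulus $\omega$ such that the RKHS of any absolutely integrable envelope contains an unbounded function.*

The critical modulus is that of the Matérn kernel of order one. The first-order stable spline kernel $e^{-\max(t,s)}$ has modulus $\sqrt h$, so its regularity class contains counterexamples.

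For higher smoothness, write $\alpha>0$ as $m+\theta$, with $m$ an integer and $0<\theta\le1$. Let $\mathrm{Lip}(\alpha)$ be the Banach space of functions on $\mathbb R_+$ whose derivatives of orders $0,\dots,m$ are bounded and whose $m$-th derivative is uniformly $\theta$-Hölder. Let $\mathrm{Lip}(0)$ be the space of bounded continuous functions.

**Theorem 2.** *Let $\alpha>0$, $0\le\beta\le\alpha$ and $1\le p<\infty$. Every stable Mercer kernel $K$ with $\mathcal H_K\subset\mathrm{Lip}(\alpha)$ has a stable envelope $K'\in\mathcal L_p(\mathbb R_+^2)$ with $\mathcal H_{K'}\subset\mathrm{Lip}(\beta)$ if and only if*

$$p\ \ge\ \frac{4\beta+2}{\alpha+2\beta+1}. \tag{3}$$

*For each $\alpha$, a single infinitely differentiable kernel is a counterexample for all the pairs $(\beta,p)$ violating (3), even if $K'$ is not required to be stable. If $p\ge(4\alpha+2)/(3\alpha+1)$, one can always take $K'=K$.*

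For $p=1$, condition (3) reads $\beta\le(\alpha-1)/2$. In the worst case, recovering (1) therefore costs more than half of the smoothness. For $\beta=\alpha$, the theorem shows how far the result of [7] can be pushed. A stable kernel with $\mathcal H_K\subset\mathrm{Lip}(\alpha)$ can lie outside $\mathcal L_p$ for all $1\le p<(4\alpha+2)/(3\alpha+1)$, and for no other $p\ge1$. Some values follow.

| Smoothness $\alpha$ of the stable RKHS | Largest $\beta$ guaranteed for an absolutely integrable envelope | Smallest $p$ for which $K\in\mathcal L_p$ is guaranteed |
|---|---|---|
| $1/2$ | none | $8/5$ |
| $1$ | $0$ | $3/2$ |
| $3/2$ | $1/4$ | $16/11$ |
| $3$ | $1$ | $7/5$ |

As $\alpha\to\infty$, the last column tends to $4/3$, the exponent in Littlewood's inequality for matrices mapping $\ell_\infty$ into $\ell_1$ [13]. A related problem, that of fitting an RKHS between two function spaces, is studied in [18]. There the obstruction comes from Banach space geometry. Here the smaller space is already an RKHS, and the obstruction comes from the integrability of the kernel.

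Section 2 builds the counterexamples and Section 3 builds the envelopes.

## 2. The counterexamples

We begin with notation and some standard facts. The letter $C$ denotes constants that may depend on the kernels and on $\omega,\alpha,\beta,p$. They never depend on running indices or on the function $f$. The RKHS norm is $\|f\|$. The feature map is $\Phi(t)=K(t,\cdot)$, so that $f(t)=\langle f,\Phi(t)\rangle$. For the first two facts below, see [3] and [19, Theorem 4.21].

- **(F1)** If $\Psi$ maps $\mathbb R_+$ into a Hilbert space, the RKHS of $\langle\Psi(t),\Psi(s)\rangle$ consists of the functions $\langle c,\Psi(\cdot)\rangle$, normed by the least possible $\|c\|$. In particular, $\sum_i\psi_i(t)\psi_i(s)$ induces the space $\{\sum_ic_i\psi_i:c\in\ell_2\}$. A sum of kernels induces the sum of their spaces.
- **(F2)** If $\mathcal H_K\subset\mathcal H_{K'}$, then $CK'-K$ is positive semidefinite for some $C$.
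- **(F3)** By the closed graph theorem, an inclusion of an RKHS in $\mathcal L_1$ or in $\mathrm{Lip}(\beta)$ is continuous.

Smoothness will be checked with the following lemma.

**Lemma 3.** *Let $\{f_k\}$ be a locally finite family of smooth functions whose supports have bounded overlap. Assume $|f_k^{(i)}|\le C\ell_k^{\beta-i}$ for $0\le i\le\lceil\beta\rceil$, where $0<\ell_k\le1$. Then $\sum_kf_k\in\mathrm{Lip}(\beta)$.*

*Proof.* The case $\beta=0$ is clear. If $\beta=m+\theta$, the derivatives of the sum up to order $m$ are bounded. Moreover,

$$|f_k^{(m)}(t)-f_k^{(m)}(s)|\le C\min\{\ell_k^\theta,\ \ell_k^{\theta-1}|t-s|\}\le C|t-s|^\theta,$$

and for given $t,s$ only a bounded number of these differences are nonzero. ∎

### 2.1 Sign matrices with nearly orthogonal rows

The constructions in [5, 7] use the $2^r\times r$ matrix that lists all the sign patterns. We keep their block-diagonal scheme. However, we need to choose the two dimensions independently and to control every pair of rows. The following standard construction of small-bias sets [2, 15] does this.

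**Lemma 4.** *Let $N=2^n$ with $n\ge1$, and let $1\le r\le N$ be an integer. There is an $N\times r$ matrix $V$ with entries $\pm1$ such that $V^TV=NI_r$ and $M:=VV^T$ satisfies*

$$|M_{xy}|\le\sqrt{2r\log(2N)},\qquad x\ne y. \tag{4}$$

*Proof.* Index the rows by $x\in\mathbb F_2^n$. Draw a subset $S\subset\mathbb F_2^n$ of size $r$ uniformly at random, and put $V_{x\xi}=(-1)^{x\cdot\xi}$ for $\xi\in S$. Distinct columns are orthogonal.

The entry $M_{xy}=\sum_{\xi\in S}(-1)^{(x+y)\cdot\xi}$ depends only on $x+y$. For $x\neq y$, it is a sum of $r$ draws without replacement from a balanced population of signs. By Hoeffding's inequality [11, Section 6], its modulus exceeds $u$ with probability at most $2e^{-u^2/(2r)}$. This equals $1/N$ when $u$ is the bound in (4). Since $x+y$ takes only $N-1$ nonzero values, some $S$ works. ∎

Note that $M_{xx}=r$ and $\operatorname{tr}M^2=N^2r$.

### 2.2 From matrices to smooth kernels

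Fix an integer $m_0\ge0$. Let $\eta$ be a smooth function with compact support in $(0,1)$, orthogonal to the polynomials of degree at most $m_0$, and with $\int\eta^2=1$. A normalized derivative of order $m_0+1$ of a bump function has these properties. They imply $\|\eta\|_1\le1$.

A *block* is specified by the dimensions $N,r$ of Lemma 4, a width $0<\delta\le1$ and an amplitude $a>0$. It occupies an interval $B=[\tau,\tau+T)$ of length $T=N\delta$. Numbering the rows of $V$ by $x=0,\dots,N-1$, we set

$$\eta_x(t)=\eta\Big(\frac{t-\tau}{\delta}-x\Big),\qquad K_B(t,s)=\frac{a^2}{r}\sum_{x,y}M_{xy}\,\eta_x(t)\eta_y(s).$$

By (F1), the RKHS of $K_B$ consists of the functions

$$f=\frac a{\sqrt r}\sum_x(Vc)_x\,\eta_x,\qquad c\in\mathbb R^r .$$

Each coefficient $a(Vc)_x/\sqrt r$ has modulus at most $a\|c\|_2$. Since $\|Vc\|_1\le\sqrt N\|Vc\|_2=N\|c\|_2$, we also have

$$\|f\|_1\le\sigma\|c\|_2,\qquad \sigma:=\frac{aT}{\sqrt r}. \tag{5}$$

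Now place a sequence of blocks along $\mathbb R_+$, separated by gaps of unit length, and let $K=\sum_BK_B$. The sum is locally finite, so $K$ is an infinitely differentiable Mercer kernel. It has the following properties.

- **(B1)** If $\sum_B\sigma_B^2<\infty$, then $K$ is stable. This follows from (5) and the Cauchy–Schwarz inequality.
- **(B2)** If $a\le\delta^\alpha$ in every block, then $\mathcal H_K\subset\mathrm{Lip}(\alpha)$. This follows from Lemma 3.
- **(B3)** If $a\le\omega(\delta)$ in every block, then $K$ has modulus $\omega$.

To prove (B3), let $\|f\|\le1$ and $0<h=|t-s|\le1$. Then $|f|\le C\omega(1)$. At most two bumps contribute to $f(t)-f(s)$, each by at most $C\omega(\delta)\min\{1,h/\delta\}\le C\omega(h)$. Taking the supremum over $f$ bounds $\|\Phi(t)\|$ and $\|\Phi(t)-\Phi(s)\|$ as required.

### 2.3 An inequality satisfied by every envelope

To dominate a block, an envelope must either oscillate strongly near the diagonal or carry a large mass away from it. Smoothness limits the first option and integrability limits the second.

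**Lemma 5.** *Let $K$ be as in Section 2.2. Let $K'\in\mathcal L_p$, $p\ge1$, be an envelope with $\mathcal H_{K'}\subset\mathrm{Lip}(\beta)$, where $0\le\beta\le m_0$. Then every block satisfies*

$$\sigma^2\le C\Big(T\delta^{2\beta+1}+T^{2-2/p}\sqrt{\frac{\log(2N)}r}\Big), \tag{6}$$

*with $C$ independent of the block.*

*Proof.* Define the $N\times N$ matrix

$$A'_{xy}=\iint K'(t,s)\eta_x(t)\eta_y(s)\,dt\,ds,$$

and let $A$ be the same matrix for $K$. The $\eta_x$ have disjoint supports and $\int\eta_x^2=\delta$, so $A=a^2\delta^2M/r$. By (F2), $CA'-A$ is positive semidefinite. So is $M$, and therefore

$$r\sigma^2=a^2\delta^2N^2=\operatorname{tr}(MA)\le C\operatorname{tr}(MA'). \tag{7}$$

The diagonal entry $A'_{xx}$ is the supremum of $(\int f\eta_x)^2$ over the unit ball of $\mathcal H_{K'}$. By (F3), this ball is bounded in $\mathrm{Lip}(\beta)$. For $\beta=0$ we obtain $|\int f\eta_x|\le C\delta$. For $\beta=m+\theta>0$, the vanishing moments let us subtract from $f$ a Taylor polynomial of degree $m$, which gives $|\int f\eta_x|\le C\delta^{\beta+1}$. Hence

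$$\sum_xM_{xx}A'_{xx}\le CrN\delta^{2\beta+2}=CrT\delta^{2\beta+1}.$$

For the other entries, (4) and Hölder's inequality give

$$\sum_{x\ne y}|M_{xy}A'_{xy}|\le\sqrt{2r\log(2N)}\,\|\eta\|_\infty^2\int_{B^2}|K'|\le C\sqrt{r\log(2N)}\;T^{2-2/p}.$$

Insert both bounds in (7) and divide by $r$. ∎

### 2.4 The counterexample for Theorem 1

Assume that (2) fails. For each $k\ge1$ there are arbitrarily small $\delta$ such that $\omega(\delta)\ge k^5\delta\sqrt\lambda$, where $\lambda=\log(e/\delta)$. The $k$-th block uses one such $\delta$, together with

$$a=k^5\delta\sqrt\lambda,\qquad r=\lceil k^6\lambda\rceil,\qquad N=\text{the largest power of }2\text{ not exceeding }k^{-3}\delta^{-2}.$$

We take $\delta$ so small that $N\ge\max\{r,2\}$.

Here $T$ is within a factor $2$ of $k^{-3}\delta^{-1}$. So $\sigma=aT/\sqrt r$ lies between two positive multiples of $1/k$. By (B1) and (B3), $K$ is stable and has modulus $\omega$. Since $\log(2N)\le2\lambda$, we also have

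$$T\delta\le k^{-3},\qquad\sqrt{\log(2N)/r}\le\sqrt2\,k^{-3}.$$

Suppose that $K'$ is an absolutely integrable envelope whose RKHS contains only bounded functions. These functions are continuous, so Lemma 5 applies with $\beta=0$ and $p=1$. It gives $k^{-2}\le Ck^{-3}$ for all $k$, which is false. Hence $\mathcal H_{K'}$ contains an unbounded function. Since $|f(t)|\le\|f\|\sqrt{K'(t,t)}$ on $\mathcal H_{K'}$, the kernel $K'$ is unbounded too.

### 2.5 The counterexample for Theorem 2

Fix $\alpha>0$ and take $m_0\ge\alpha$. For each pair of integers $n\ge1$ and $0\le i\le n$, use a block with

$$N=2^n,\qquad r=2^i,\qquad\delta=(\sqrt r/N)^{1/(\alpha+1)},\qquad a=n^{-2}\delta^\alpha.$$

Then $\sigma=n^{-2}$, and $\sum_B\sigma_B^2=\sum_n(n+1)n^{-4}<\infty$. By (B1) and (B2), $K$ is stable and $\mathcal H_K\subset\mathrm{Lip}(\alpha)$.

Let $(\beta,p)$ violate (3), and set

$$\gamma=2\beta+1,\qquad\kappa=2/p-1.$$

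The violation means that $\alpha/\gamma<\kappa\le1$. If $r$ is within a factor $2$ of $N^{2\rho}$, then $\delta\asymp N^{(\rho-1)/(\alpha+1)}$ and $T\asymp N^{(\alpha+\rho)/(\alpha+1)}$. Consequently,

$$T\delta^\gamma\asymp N^{\frac{\rho(\gamma+1)-(\gamma-\alpha)}{\alpha+1}},\qquad\frac{T^{2-2/p}}{\sqrt r}\asymp N^{\frac{\alpha(1-\kappa)-\rho(\alpha+\kappa)}{\alpha+1}}.$$

Both exponents are negative when

$$\rho_-:=\frac{\alpha(1-\kappa)}{\alpha+\kappa}<\rho<\frac{\gamma-\alpha}{\gamma+1}=:\rho_+.$$

This interval is nonempty, because

$$\rho_+-\rho_-=\frac{(\alpha+1)(\gamma\kappa-\alpha)}{(\gamma+1)(\alpha+\kappa)}>0.$$

It lies in $[0,1/2]$, because $\kappa\le1$ and $\gamma\le2\alpha+1$.

Fix $\rho$ in this interval and consider the blocks with $i=\lfloor2\rho n\rfloor$. The right side of (6) decays exponentially in $n$, while the left side equals $n^{-4}$. So no envelope $K'\in\mathcal L_p$ satisfies $\mathcal H_{K'}\subset\mathrm{Lip}(\beta)$. The kernel $K$ does not depend on $(\beta,p)$, and the negative part of Theorem 2 is proved.

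## 3. The envelopes

We now show that the counterexamples cannot be improved.

### 3.1 A weight and two partitions of the time axis

We use the following case of Maurey's factorization theorem [14]; see also [1, Chapter 7].

**Lemma 6 (Maurey).** *Let $\mu$ be a $\sigma$-finite measure and let $L$ be a bounded linear map from a Hilbert space into $\mathcal L_1(\mu)$. There are $C<\infty$ and a function $w>0$, with $\int w\,d\mu\le1$, such that $\int|Lf|^2w^{-1}d\mu\le C\|f\|^2$ for all $f$.*

With the counting measure, this says that a discrete-time stable RKHS is contained in the RKHS of the diagonal kernel with entries $w_i$. The functions in the counterexample of [7] have the form $\sum_ic_ig_i$. Here the $g_i$ are disjoint trapezoids of unit height and area, and $c$ ranges over a discrete-time stable RKHS. So $\sum_iw_ig_i(t)g_i(s)$ is a bounded and absolutely integrable envelope of that kernel, as claimed in the Introduction.

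From now on, $K$ is a stable Mercer kernel. Apply Lemma 6 to the inclusion $\mathcal H_K\subset\mathcal L_1$. Replacing $w$ by $(w+e^{-t})/2$, we may assume $w\ge e^{-t}/2$. Writing $w(I)=\int_Iw$, for every $f\in\mathcal H_K$ and every interval $I$ we have

$$\int_0^\infty\frac{f^2}w\le C\|f\|^2,\qquad\Big(\int_I|f|\Big)^2\le w(I)\int_I\frac{f^2}w. \tag{8}$$

We adapt the time scale to $w$, in the spirit of the adaptive partitions of Birman and Solomyak [4].

**Lemma 7.** *Let $\gamma\ge1$.*

*(i) There is a locally finite partition of $\mathbb R_+$ into intervals $J$ with $w(J)=|J|^{\gamma+1}$. In particular, $\sum_J|J|^{\gamma+1}\le1$.*

*(ii) There is a partition of $\mathbb R_+$ into intervals $I_k=[t_k,t_{k+1})$, $k\ge0$, of lengths $\ell_k\le1$, such that*

$$\frac12\le\frac{\ell_{k+1}}{\ell_k}\le\frac32,\qquad w(I_k)\le C\ell_k^{\gamma+1},\qquad\sum_k\ell_k^{\gamma+1}<\infty. \tag{9}$$

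*Proof.* (i) Given a left endpoint $t$, the continuous function $h\mapsto w([t,t+h])-h^{\gamma+1}$ is positive for small $h>0$ and negative for $h>1$. Take a positive zero as the length of the next interval $J$. Then $|J|^\gamma$ is the mean of $w$ on $J$, which is at least $e^{-t-1}/2$. So the endpoints do not accumulate.

(ii) With the intervals from (i), define

$$D(t)=\sup_J\big(|J|-\tfrac12\operatorname{dist}(t,J)\big).$$

This function is $\frac12$-Lipschitz, takes values in $(0,1]$, and is at least $|J|$ on $J$. Also, $D(t)^\gamma$ is at most the sum of $|J|^\gamma$ over the intervals with $\operatorname{dist}(t,J)<2|J|$. Hence $\int D^\gamma\le5\sum_J|J|^{\gamma+1}\le5$.

Put $t_0=0$ and $t_{k+1}=t_k+D(t_k)$. Since $D$ is continuous and positive, $t_k\to\infty$. On $[t_k,t_{k+1}]$ we have $\ell_k/2\le D\le3\ell_k/2$, which gives the first and third claims in (9). Every $J$ meeting $I_k$ has $|J|\le3\ell_k/2$, so these intervals have total length at most $4\ell_k$. Therefore $w(I_k)\le(3\ell_k/2)^\gamma\,4\ell_k$. ∎

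### 3.2 A test for membership in $\mathcal L_p$

The next lemma plays the role that Littlewood's inequality has in discrete time.

**Lemma 8.** *Let $1\le p<2$, let $W>0$ be integrable, and let $\tilde K$ be a Mercer kernel such that*

$$\int_0^\infty\frac{f^2}W\le C\|f\|^2\quad(f\in\mathcal H_{\tilde K}),\qquad\sqrt{\tilde K(t,t)}\le CW(t)^{2/p-1}.$$

*Then $\tilde K\in\mathcal L_p$.*

*Proof.* Let $E_t=\{s:W(s)\le W(t)\}$. Hölder's inequality gives

$$\int_{E_t}|\tilde K(t,s)|^pds\le\Big(\int_0^\infty\frac{\tilde K(t,s)^2}{W(s)}ds\Big)^{p/2}\Big(\int_{E_t}W^{\frac p{2-p}}\Big)^{\frac{2-p}2}.$$

The section $\tilde K(t,\cdot)$ has squared norm $\tilde K(t,t)$, so the first factor is at most $CW(t)^{2-p}$. On $E_t$ we have $W^{p/(2-p)}\le W\cdot W(t)^{(2p-2)/(2-p)}$, so the second factor is at most $CW(t)^{p-1}$. The product is at most $CW(t)$, which is integrable. By symmetry, the region $W(s)\ge W(t)$ gives the same contribution. ∎

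### 3.3 The envelope for Theorem 2

Assume $\mathcal H_K\subset\mathrm{Lip}(\alpha)$ with $\alpha=m+\theta$, and let $\gamma=2\beta+1$. The kernels built below are bounded. It is therefore enough to treat the smallest admissible exponent,

$$p=\max\Big\{1,\frac{2\gamma}{\alpha+\gamma}\Big\}<2,\qquad\text{for which}\quad\frac2p-1\le\frac\alpha\gamma. \tag{10}$$

Take the intervals of Lemma 7(ii). Let $\ell(t)=\ell_k$ on $I_k$, and let $U_k=I_{k-1}\cup I_k$, with $U_0=I_0$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\chi_{-1}=1,\qquad\chi_k(t)=\chi\big((t-t_k)/\ell_k\big),\qquad\varphi_k=\chi_{k-1}-\chi_k\quad(k\ge0).$$

The $\varphi_k$ are nonnegative and sum to one. Each $\varphi_k$ vanishes outside $U_k$ and satisfies $|\varphi_k^{(j)}|\le C_j\ell_k^{-j}$.

Let $q_{k0},\dots,q_{km}$ be the Legendre polynomials of $U_k$, orthonormal for the measure $dt/|U_k|$. On $U_k$ they obey derivative bounds of the same form. Define

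$$\psi_{ki}=\ell_k^\beta\varphi_kq_{ki},\qquad c_{ki}(f)=\frac{\ell_k^{-\beta}}{|U_k|}\int_{U_k}fq_{ki},\qquad Pf=\sum_{k,i}c_{ki}(f)\psi_{ki}.$$

We cover $Pf$ and the remainder $Rf=f-Pf$ with two different kernels.

*The kernel for $Pf$.* By (8) and (9),

$$\sum_{k,i}c_{ki}(f)^2\le C\sum_k\frac{w(U_k)}{\ell_k^{2\beta+2}}\int_{U_k}\frac{f^2}w\le C\|f\|^2. \tag{11}$$

So $Pf$ belongs to the RKHS of $K_1(t,s)=\sum_{k,i}\psi_{ki}(t)\psi_{ki}(s)$. This Mercer kernel is bounded, and $\|K_1\|_1\le C\sum_k\ell_k^{2\beta+2}<\infty$. It is therefore stable and belongs to $\mathcal L_p$. Lemma 3 gives $\mathcal H_{K_1}\subset\mathrm{Lip}(\beta)$.

*The kernel for $Rf$.* Let $\Pi_k$ be the orthogonal projection of $\mathcal L_2(U_k)$ onto the polynomials of degree at most $m$. Then $Rf=\sum_k\varphi_k(f-\Pi_kf)$. The $\Pi_k$ fix these polynomials and are uniformly bounded in the sup norm. Taylor's formula and (F3) thus give

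$$|Rf(t)|\le C\ell(t)^\alpha\|f\|. \tag{12}$$

Let $W=w+\ell^\gamma$, which is integrable by (9). The supports of the $\psi_{ki}$ have bounded overlap, and $\int\psi_{ki}^2/\ell^\gamma\le C$. So (11) implies $\int(Pf)^2/\ell^\gamma\le C\|f\|^2$. Together with (8), this yields

$$\int_0^\infty\frac{(Rf)^2}W\le C\|f\|^2. \tag{13}$$

Write $Rf(t)=\langle f,\Psi(t)\rangle$. The map $\Psi$ is continuous, because $\Phi$ is continuous and the sum defining $P$ is locally finite. By (F1), the Mercer kernel $K_2(t,s)=\langle\Psi(t),\Psi(s)\rangle$ induces the space $R(\mathcal H_K)$. From (12), (10) and $\ell\le1$ we get

$$\sqrt{K_2(t,t)}\le C\ell(t)^\alpha\le CW(t)^{2/p-1}.$$

Hence $K_2$ is bounded, and (13) and Lemma 8 give $K_2\in\mathcal L_p$. Moreover,

$$\mathcal H_{K_2}\subset\mathcal H_K+\mathcal H_{K_1}\subset\mathrm{Lip}(\beta)\cap\mathcal L_1.$$

So $K'=K_1+K_2$ is the required envelope.

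Finally, take $\beta=\alpha$, so that $p=(4\alpha+2)/(3\alpha+1)$. Then (11) gives $|Pf(t)|\le C\ell(t)^\alpha\|f\|$. Combined with (12), this shows that $\sqrt{K(t,t)}\le C\ell(t)^\alpha\le CW(t)^{2/p-1}$. By (8), Lemma 8 applies to $K$ itself, and $K\in\mathcal L_p$. Theorem 2 is proved. ∎

### 3.4 Quantization of a finite set of vectors

Theorem 2 gives bounded and absolutely integrable envelopes for the modulus $\omega(h)=h$. To gain the factor $\sqrt{\log(e/h)}$, we will merge distant time intervals on which the feature map behaves alike. The next lemma bounds the number of behaviours that must be distinguished.

**Lemma 9.** *Let $y_1,\dots,y_N$ be vectors of norm at most $b$ in a Hilbert space, and let $\varepsilon>0$. There are vectors $\hat y_1,\dots,\hat y_N$ of norm at most $2b$, taking at most $\exp(3b^2/\varepsilon^2)$ distinct values, such that*

$$\frac1N\sum_i\langle f,y_i-\hat y_i\rangle^2\le4\varepsilon^2\|f\|^2\quad\text{for all }f.$$

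*Proof.* By scaling, assume $\varepsilon=1$. Put $y_i^0=y_i$, and suppose that vectors $y_i^s$ of norm at most $4^{-s}b$ have been defined.

The operator $N^{-1}\sum_i\langle\cdot,y_i^s\rangle y_i^s$ has trace at most $16^{-s}b^2$. Its eigenvectors with eigenvalue above $4^{-s}$ therefore span a space $E_s$ of dimension $d_s\le4^{-s}b^2$. Write $y_i^s=u_i^s+e_i^s$, with $u_i^s\in E_s$ and $e_i^s\perp E_s$. Then

$$\frac1N\sum_i\langle f,e_i^s\rangle^2\le4^{-s}\|f\|^2. \tag{14}$$

By the usual volume bound, the ball of radius $4^{-s}b$ in $E_s$ contains a $4^{-s-1}b$-net with at most $9^{d_s}$ points. Let $z_i^s$ be a point of this net nearest to $u_i^s$, and put $y_i^{s+1}=u_i^s-z_i^s$.

Once $4^s>b^2$, we have $E_s=\{0\}$ and $y_i^{s+1}=0$. Hence $y_i=\sum_s(z_i^s+e_i^s)$, a finite sum. Set $\hat y_i=\sum_sz_i^s$. These vectors have norm at most $4b/3$ and take at most $9^{4b^2/3}\le e^{3b^2}$ values. The error bound follows from (14), Minkowski's inequality and $\sum_s2^{-s}\le2$. ∎

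### 3.5 The envelope for Theorem 1

Let $\omega_0(h)=h\sqrt{\log(e/h)}$, which is increasing on $(0,1]$. If $K$ has a modulus satisfying (2), then $\|\Phi(t)-\Phi(s)\|\le C\omega_0(|t-s|)$ for $0<|t-s|\le1$. For an interval $Q$, let $\Phi_Q$ be the mean of $\Phi$ on $Q$. Thus $\langle f,\Phi_Q\rangle$ is the mean of $f$ on $Q$.

*Step 1: subdivision.* Take the intervals $J$ of Lemma 7(i) with $\gamma=1$. Say that $J$ has *level* $n\ge1$ if $2^{-n}<|J|\le2^{1-n}$. The number $\nu_n$ of intervals of level $n$ satisfies

$$\sum_n4^{-n}\nu_n\le\sum_J|J|^2\le1. \tag{15}$$

For $0\le j\le n$, split each interval of level $n$ into $2^j$ equal parts. Call $\mathcal Q_{n,j}$ the resulting family of $2^j\nu_n$ intervals, and write $j(Q)=j$ for its members. Sums over $Q$ run over all these families. The members of $\mathcal Q_{n,n}$ are the *cells* of level $n$. The cells of all levels form a locally finite partition of $\mathbb R_+$.

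*Step 2: quantization.* Let $Q\in\mathcal Q_{n,j}$ with $j\ge1$, and let $Q^*\in\mathcal Q_{n,j-1}$ contain $Q$. Put $y_Q=\Phi_Q-\Phi_{Q^*}$. Since $j\le n$,

$$\|y_Q\|\le C\omega_0(|Q^*|)\le C_1\,2^{-n-j}\sqrt n .$$

Choose $C_2$ so large that $3(C_1/C_2)^2\sum_{j\ge1}2^{-j/2}\le\frac12\log2$. Apply Lemma 9 to each nonempty family $\{y_Q:Q\in\mathcal Q_{n,j}\}$, with $\varepsilon=C_2\,2^{-n-3j/4}$. On this family, the vectors $\hat y_Q$ take at most $\exp\big(3(C_1/C_2)^2\,n\,2^{-j/2}\big)$ values. The errors $e_Q=y_Q-\hat y_Q$ satisfy

$$\sum_{Q\in\mathcal Q_{n,j}}\langle f,e_Q\rangle^2\le4C_2^2\,4^{-n}\nu_n\,2^{-j/2}\|f\|^2.$$

For $j=0$, put $e_J=\Phi_J$. By (8) and $w(J)=|J|^2$, we have $\langle f,e_J\rangle^2\le\int_Jf^2/w$. Summing these bounds and using (15),

$$\sum_Q2^{j(Q)/4}\langle f,e_Q\rangle^2\le C\|f\|^2. \tag{16}$$

For each cell $X$, telescoping gives

$$\Phi_X=\sum_{Q\supseteq X}e_Q+v_X,\qquad v_X:=\sum_{Q\supseteq X,\ j(Q)\ge1}\hat y_Q. \tag{17}$$

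On the cells of level $n$, we have $\|v_X\|\le2C_1\,2^{-n}\sqrt n$. By the choice of $C_2$, the vectors $v_X$ take at most $2^{n/2}$ values on these cells. A *group* $G$ is the union of all the cells of one level that share a value, which we denote by $v_G$. Its Lebesgue measure is $|G|$.

*Step 3: continuous approximation.* As in [7], we replace indicator functions by trapezoids. At the common endpoint of adjacent cells $X$ and $X'$, replace the jumps of their indicators by linear ramps. The ramps are centred at that point and have half-width $\min\{|X|,|X'|\}/2$.

This gives continuous functions $g_X\ge0$ with $\sum_Xg_X=1$ and $\int g_X=|X|$. Each $g_X$ is supported within distance $|X|/2$ of $X$. For a finite union $E$ of cells, let $g_E=\sum_{X\subseteq E}g_X$. Define the continuous map

$$\Psi=\Big(\Phi-\sum_Xg_X\Phi_X\Big)+\sum_{|G|<1}g_Gv_G.$$

By (17), every $f\in\mathcal H_K$ decomposes as

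$$f=\langle f,\Psi(\cdot)\rangle+\sum_Q\langle f,e_Q\rangle g_Q+\sum_{|G|\ge1}\langle f,v_G\rangle g_G, \tag{18}$$

where all the sums are locally finite. It remains to cover each of the three terms with a bounded and absolutely integrable Mercer kernel.

*Step 4: the first term.* Let $X\subset J$ be a cell of level $n$, so that $|X|=2^{-n}|J|\le1/2$. On the support of $g_X$,

$$\|\Phi(t)-\Phi_X\|\le C\omega_0(2|X|)\le C4^{-n}\sqrt n\le C|J|.$$

Since the $g_X$ sum to one and the $v_G$ are uniformly bounded, $\Psi$ is bounded. Using the bound on the number of groups, we also get

$$\int_0^\infty\|\Psi(t)\|dt\le C\sum_J|J|^2+C\sum_n2^{n/2}\,2^{-n}\sqrt n<\infty.$$

So $K_1(t,s)=\langle\Psi(t),\Psi(s)\rangle$ is bounded and absolutely integrable. Its RKHS contains the first term of (18).

*Step 5: the second term.* Let

$$K_2(t,s)=\sum_Q2^{-j(Q)/4}g_Q(t)g_Q(s).$$

Intervals with the same $j(Q)$ are disjoint, so $0\le K_2\le\sum_{j\ge0}2^{-j/4}$. Moreover,

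$$\|K_2\|_1=\sum_Q2^{-j(Q)/4}|Q|^2\le\sum_J|J|^2\sum_{j\ge0}2^{-5j/4}<\infty. \tag{19}$$

By (16) and (F1), $\mathcal H_{K_2}$ contains the second term of (18).

*Step 6: the third term.* From (17),

$$\sum_G|G|\,|\langle f,v_G\rangle|=\sum_X|X|\,|\langle f,v_X\rangle|\le\|f\|_1+\sum_Q|Q|\,|\langle f,e_Q\rangle|\le C\|f\|.$$

The last inequality uses (F3) for the first summand, and Cauchy–Schwarz with (16) and (19) for the second. We may therefore apply Lemma 6 again, now with the counting measure on the groups. It gives weights $d_G>0$ such that

$$\sum_Gd_G\le1,\qquad\sum_G\frac{|G|^2}{d_G}\langle f,v_G\rangle^2\le C\|f\|^2.$$

By (F1), the third term of (18) belongs to the RKHS of

$$K_3(t,s)=\sum_{|G|\ge1}\frac{d_G}{|G|^2}\,g_G(t)g_G(s).$$

This kernel satisfies $0\le K_3\le1$ and $\|K_3\|_1\le1$.

Hence $K_1+K_2+K_3$ is a bounded and absolutely integrable envelope of $K$. Together with Section 2.4, this proves Theorem 1. ∎

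## 4. Conclusions

In discrete time, the gap between stability and absolute summability disappears once the RKHS may be enlarged. In continuous time it persists if the enlarged space must still consist of bounded impulse responses. The modulus $h\sqrt{\log(e/h)}$ is the exact threshold for this to happen.

For stable spaces of uniform smoothness $\alpha\ge1$, an absolutely integrable envelope can always retain smoothness $(\alpha-1)/2$, and in general no more. For every $\alpha>0$, the kernel itself always belongs to $\mathcal L_p$ with $p=(4\alpha+2)/(3\alpha+1)$, and this exponent cannot be lowered. The logarithmic threshold has been determined here only for $\beta=0$ and $p=1$. Its counterpart for the other pairs $(\beta,p)$ is left open.
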